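# A Short Proof of the Comparison Theorem for Logic Programs with Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfond and Zhang compared their language $\mathcal{A}log$ with the aggregate languages $\mathcal{F}log$ and $\mathcal{S}log$. For programs without classical negation and with total aggregates, every $\mathcal{A}log$ answer set is an answer set in the other two languages, and the converse holds for aggregate stratified programs. The comparison with $\mathcal{F}log$ assumes that the two groundings agree. The comparison with $\mathcal{S}log$ assumes no disjunction and no multisets. We derive all these statements from one elementary proposition, whose proof uses no splitting theorem, translation, or induction on strata.

*Keywords:* Aggregates, Answer Set Programming

## 1. Introduction

Answer Set Prolog [2] has several competing extensions by aggregates. Three of them are $\mathcal{A}log$ of Gelfond and Zhang [1], $\mathcal{F}log$ of Faber, Pfeifer and Leone [3], and $\mathcal{S}log$ of Son and Pontelli [4]. They can disagree when an atom is defined through an aggregate that depends on it.

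**Example 1 (Recursion through an Aggregate [5]).** The program

```
p(a) :- card{X:p(X)} >= 0.
```

has the answer set $\{p(a)\}$ in $\mathcal{F}log$ and $\mathcal{S}log$, and none in $\mathcal{A}log$. If its head is changed to $q$, all three languages give $\{q\}$.

Propositions 6–9 and Corollary 1 of [1] show that this behavior is typical. Together they form the following theorem.

**Theorem (Comparison Theorem).** *Let $\Pi$ be a program without classical negation whose aggregate functions are total.*

1. *If $\Pi$ is $\mathcal{AF}$-compatible (Definition 4), every $\mathcal{A}log$ answer set of $\Pi$ is an $\mathcal{F}log$ answer set.*
2. *If $\Pi$ has no disjunction and no multisets, every $\mathcal{A}log$ answer set of $\Pi$ is an $\mathcal{S}log$ answer set.*
3. *If $\Pi$ is also aggregate stratified, the converse holds in each case.*

The definition of compatibility printed in [1] omits a condition without which the theorem is false. We supply it in Section 4.1.

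The proof in [1] treats the two inclusions separately. For the converses it decomposes answer sets into strata, once for each of the three semantics, and then uses induction on strata and a further passage from $\mathcal{S}log$ to $\mathcal{F}log$. Our proof rests on two observations.

- Each semantics tests whether a proper subset of the candidate answer set is closed under the rules. They differ only in when a subset makes a rule fire, and all three firing conditions lie between the same two bounds.
- In an aggregate stratified program, a subset that refutes the candidate in $\mathcal{A}log$ refutes it in every such semantics, once we restore all atoms above the lowest level at which something is missing.

Section 2 recalls $\mathcal{A}log$, and Section 3 states the proposition on which everything rests. Section 4 applies it to $\mathcal{F}log$ and $\mathcal{S}log$ and discusses earlier proofs. Section 5 concludes. The proofs are in the appendix. Their only external ingredient is the Knaster–Tarski theorem.

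## 2. Syntax and Semantics of $\mathcal{A}log$

### 2.1. Syntax

An *aggregate atom* has the form
$$f\{\bar X : cond\}\odot n .$$
Here $cond$ is a finite set of regular (that is, ordinary) atoms, $f$ is a total function from sets of tuples to integers, and $\odot$ is one of $<,\le,=,\ne,\ge,>$. Occurrences of the variables $\bar X$ inside the braces are *bound*. All other occurrences of variables are *free*. A rule stands for its *ground instances*, obtained by substituting ground terms for the free occurrences. We use the same ground terms in all three languages.

A ground rule $r$ has the form
$$head(r)\leftarrow pos(r),\ not\ neg(r),\ aggs(r).$$
The first three components are sets of ground regular atoms, and the last is a set of ground aggregate atoms. The head is a disjunction and may be empty. Rules and programs may be infinite.

Since $f$ is total, both $\mathcal{A}log$ and $\mathcal{F}log$ treat a negated aggregate atom as the atom with the complementary relation. We assume that this replacement has been made.

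### 2.2. Semantics

The letters $A,B,C,I$ denote sets of ground regular atoms. Let $e$ be a ground aggregate atom. Its *instances* are the sets $cond(\bar t)$, where $\bar t$ ranges over the values of $\bar X$, and $Base(e)$ is their union. The atom $e$ is *true* in $C$ if
$$f\{\bar t : cond(\bar t)\subseteq C\}\odot n .$$
The body of $r$ is *true* in $C$ if $pos(r)\subseteq C$, $neg(r)\cap C=\emptyset$, and every member of $aggs(r)$ is true in $C$. A set is a *model* of a program if it meets the head of each rule whose body is true in it.

Given $A$, let $red(e)$ be the union of the instances of $e$ that are contained in $A$. Let $red(r)$ be the union of $red(e)$ over $e\in aggs(r)$. The dependence on $A$ is left implicit.

**Definition 1 ($\mathcal{A}log$ Answer Set).** The *reduct* $\Pi^A$ consists of the rules
$$head(r)\leftarrow pos(r),\ red(r)$$
for those ground rules $r$ of $\Pi$ such that $neg(r)\cap A=\emptyset$ and every member of $aggs(r)$ is true in $A$. The set $A$ is an *$\mathcal{A}log$ answer set* of $\Pi$ if it is a minimal model of $\Pi^A$.

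This is the aggregate reduct of [1] followed by the usual reduct of [2]. For conditions with several atoms, see [1, Example 9] and [5, Definition 1].

**Definition 2 (Aggregate Stratification [1, 3]).** A program is *aggregate stratified* if its predicates can be assigned natural numbers, called *levels*, so that in every rule:

- all head predicates have the same level;
- no body predicate has a higher level than a head predicate;
- every predicate in an aggregate atom has a lower level than every head predicate.

We write $\|a\|$ for the level of the predicate of an atom $a$.

## 3. Properties of $\mathcal{A}log$ Programs

Fix a ground program $\Pi$ and a set $A$. Call a rule of $\Pi$ *active* if its body is true in $A$.

**Definition 3 (Firing and Stability).** A *firing relation* is a relation "$B$ fires $r$" between subsets $B$ of $A$ and active rules $r$ such that
$$pos(r)\cup red(r)\subseteq B\ \Longrightarrow\ B\text{ fires }r\ \Longrightarrow\ pos(r)\subseteq B. \tag{F}$$
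A subset of $A$ is *closed* if it meets the head of every rule that it fires. The set $A$ is *stable* if it is closed and none of its proper subsets is closed.

**Proposition 1 (Answer Sets and Stability).** *For any firing relation:*

*(a) If $A$ is an $\mathcal{A}log$ answer set of $\Pi$, then $A$ is stable.*

*(b) If $\Pi$ is aggregate stratified and $A$ is stable, then $A$ is an $\mathcal{A}log$ answer set of $\Pi$.*

The next example shows the construction behind (b).

**Example 2 (Restoring the Higher Levels).** Let $A=\{p(a),q\}$ and consider

```
p(a) :- p(a).
q :- card{X:p(X)} >= 0.
```

with $p$ on level 0 and $q$ on level 1. The empty set is a model of $\Pi^A$, so $A$ is not an $\mathcal{A}log$ answer set. The empty set need not be closed, since a firing relation may let it fire the second rule. The lowest level at which it lacks an atom of $A$ is 0. Restoring the atoms above that level gives $\{q\}$, a proper subset of $A$ that is closed under every firing relation.

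## 4. Comparison with Other Approaches

### 4.1. Comparison with $\mathcal{F}log$

In $\mathcal{F}log$ a variable is *local* in a rule if it occurs only inside one aggregate term, and *global* otherwise. Grounding first substitutes for the global variables. It then expands each set name into a list of pairs $\bar t:cond(\bar t)$ by substituting for the local ones. In a set $C$, this list denotes the tuples whose conditions are contained in $C$.

A set $A$ is an *$\mathcal{F}log$ answer set* if it is a minimal model of the set of ground rules whose bodies are true in $A$.

**Definition 4 (Compatible Programs).** A program in the common syntax of the two languages is *$\mathcal{AF}$-compatible* if its aggregate functions are total and, in each rule, the local variables are exactly the variables with a bound occurrence and none of them occurs free.

For such a program the first step of $\mathcal{F}log$ grounding is $\mathcal{A}log$ grounding, and the second only lists the instances of each aggregate atom. So the two languages have the same ground rules with the same truth conditions.

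The definition in [1] requires, among other things, that aggregates be total, that no variable be bound in two aggregate terms of a rule, and that no local variable be free. These clauses imply Definition 4 provided that no variable is both bound and free in one rule. That proviso is not printed in [1], but its proof assumes that the groundings agree, and the proviso cannot be dropped. The aggregate stratified program

```
r :- card{X:p(X)} >= 2, q(X).
p(a).  p(b).  q(a).
```

satisfies all the printed clauses. Yet, as [1] itself shows, its answer set contains $r$ in $\mathcal{A}log$ but not in $\mathcal{F}log$.

**Proposition 2 ($\mathcal{A}log$ and $\mathcal{F}log$).** *Every $\mathcal{A}log$ answer set of an $\mathcal{AF}$-compatible program is an $\mathcal{F}log$ answer set. If the program is aggregate stratified, the converse holds.*

### 4.2. Comparison with $\mathcal{S}log$

Here each head has at most one atom, there are no multisets, and grounding is that of $\mathcal{A}log$. Write $(I,A)\models e$ if the aggregate atom $e$ is true in every set $C$ such that
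$$I\cap A\cap Base(e)\subseteq C\qquad\text{and}\qquad C\cap Base(e)\subseteq A. \tag{S}$$
In the terminology of [4], this says that $\langle I\cap A\cap Base(e),\,Base(e)\setminus A\rangle$ is an aggregate solution of $e$.

Let $K_A(I)$ be the set of heads of the ground rules $r$ such that
$$pos(r)\subseteq I,\qquad neg(r)\cap A=\emptyset,\qquad (I,A)\models e\ \text{ for all } e\in aggs(r).$$
As usual, an empty head contributes a special atom $\bot$ that belongs to no candidate $A$. The set $A$ is an *$\mathcal{S}log$ answer set* if it is the least fixpoint of $K_A$.

**Proposition 3 ($\mathcal{A}log$ and $\mathcal{S}log$).** *Every $\mathcal{A}log$ answer set of a program without disjunction and multisets is an $\mathcal{S}log$ answer set. If the program is aggregate stratified, the converse holds.*

Propositions 2 and 3 together are the Comparison Theorem. They have the following immediate consequence.

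**Corollary 1 (Agreement of the Three Languages).** *An aggregate stratified, $\mathcal{AF}$-compatible program without disjunction and multisets has the same answer sets in all three languages.*

### 4.3. Earlier Proofs

Inclusions for non-disjunctive programs were obtained independently of [1] by Alviano and Faber [7]. Describing a semantics by a relation between a subset, a candidate and a rule body goes back to Liu et al. [8]. Vanbesien, Bruynooghe and Denecker [9] compare semantics of non-disjunctive programs in this way. Definition 3 and Proposition 1(a) adapt their Definition 4 and Proposition 6, and we claim no novelty for that part of the argument.

Agreement in the absence of recursion through aggregates has been studied by several methods.

- As reported in [9], Pelov [10] showed that his trivial and ultimate approximations agree on stratified aggregate programs. In the setting of [9], these correspond to $\mathcal{A}log$ and $\mathcal{S}log$.
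- Harrison and Lifschitz [11] compare the semantics of [3] with that of Ferraris, using infinitary formulas and dependency graphs.
- Cabalar et al. [12] compare $\mathcal{A}log$ with Ferraris's semantics through a translation into propositional formulas.
- A coincidence result for hybrid programs is obtained in [13] by means of splitting sets.

The language $\mathcal{A}log$ is developed further in [14]. We have not examined the proofs in [10] and [14].

Keeping a countermodel on the lower part of a program and restoring the candidate on the upper part is a standard device in proofs of splitting results [13, 15]. Our simplification lies in how it is used. The countermodel determines where to cut, so one cut replaces the induction on strata. The argument uses nothing about a semantics beyond (F), so the same cut serves $\mathcal{F}log$ and $\mathcal{S}log$, and it covers disjunctive and infinite programs.

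## 5. Conclusion and Future Work

We reduced the Comparison Theorem to Proposition 1 and a check of condition (F) for each language. The proof gives slightly more than was stated.

- Levels may be ordinals assigned to ground atoms. The proof needs only that, for each $h\in head(r)$, atoms of $pos(r)$ have level at most $\|h\|$ and atoms of $red(r)$ have level below $\|h\|$. Nothing is required of $neg(r)$. Head atoms may have different levels, as in the result of [11].
- Proposition 1 applies to the largest firing relation, in which $B$ fires $r$ whenever $pos(r)\subseteq B$. This relation treats aggregates like negative literals, as Kemp and Stuckey [16] do. So that semantics also agrees with $\mathcal{A}log$ on aggregate stratified programs.

It would be useful to know how far the method extends to default negation inside aggregate conditions, which the syntax above excludes.

## 6. Appendix

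Throughout, $\Pi$ is ground and $A$ is fixed.

### 6.1. Properties of $\mathcal{A}log$ Programs

**Proof of Proposition 1 (Answer Sets and Stability).** If a rule of $\Pi^A$ comes from an inactive rule $r$, then $pos(r)\not\subseteq A$, so every subset of $A$ satisfies it. Hence:

(1) A set $B\subseteq A$ is a model of $\Pi^A$ iff it meets the head of every active rule $r$ with $pos(r)\cup red(r)\subseteq B$.

By (1) and the first implication of (F):

(2) Every closed set is a model of $\Pi^A$.

The set $A$ contains $pos(r)\cup red(r)$ for every active $r$, so it fires every active rule. Hence:

(3) $A$ is closed iff $A$ meets the head of every active rule iff $A$ is a model of $\Pi^A$.

(a) Let $A$ be a minimal model of $\Pi^A$. It is closed by (3), and it has no closed proper subset by (2).

(b) Let $A$ be stable. By (3) it is a model of $\Pi^A$. Suppose that some $B\subsetneq A$ is also a model. Let $k$ be the least level of an atom of $A\setminus B$, and put
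$$C=B\cup\{a\in A:\|a\|>k\}.$$
Then $C\subsetneq A$, because $C$ lacks an atom of level $k$. We show that $C$ is closed, which contradicts stability.

Let $C$ fire $r$. By (3) there is an atom $h\in head(r)\cap A$. If $\|h\|>k$, then $h\in C$. Otherwise $\|h\|\le k$, and stratification gives two facts.

- The atoms of $pos(r)$ have level at most $k$. They lie in $C$ by (F), so they lie in $B$.
- The atoms of $red(r)$ have level below $k$. They lie in $A$, so they lie in $B$ by the choice of $k$.

By (1), $B$ meets $head(r)$, and therefore so does $C$. $\Box$

### 6.2. Comparison with Other Approaches

By Proposition 1, it suffices to find for each language a firing relation under which $A$ is stable exactly when it is an answer set. Both cases use the following fact.

**Lemma 1 (Preservation of an Aggregate Atom).** *If $e$ is true in $A$, $red(e)\subseteq C$, and $C\cap Base(e)\subseteq A$, then $e$ is true in $C$.*

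**Proof.** An instance of $e$ contained in $A$ is contained in $red(e)\subseteq C$. An instance contained in $C$ is contained in $C\cap Base(e)\subseteq A$. So the aggregate function has the same argument in $A$ and in $C$. $\Box$

**Proof of Proposition 2 ($\mathcal{A}log$ and $\mathcal{F}log$).** For $B\subseteq A$ and active $r$, let $B$ fire $r$ if the body of $r$ is true in $B$.

The second implication of (F) is immediate. For the first, let $pos(r)\cup red(r)\subseteq B$. The set $neg(r)$ is disjoint from $A$ and hence from $B$. The members of $aggs(r)$ are true in $B$ by Lemma 1. So $B$ fires $r$.

The closed sets are exactly the subsets of $A$ that are models of the active rules. Thus $A$ is stable iff it is an $\mathcal{F}log$ answer set. $\Box$

**Proof of Proposition 3 ($\mathcal{A}log$ and $\mathcal{S}log$).** For $B\subseteq A$ and active $r$, let $B$ fire $r$ if $pos(r)\subseteq B$ and $(B,A)\models e$ for all $e\in aggs(r)$.

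The second implication of (F) is immediate. For the first, let $pos(r)\cup red(r)\subseteq B$ and $e\in aggs(r)$. Then $red(e)\subseteq B\cap A\cap Base(e)$. So Lemma 1 applies to every $C$ that satisfies (S) with $I=B$, and $(B,A)\models e$.

For $B\subseteq A$, every rule that contributes to $K_A(B)$ is active, as one sees by taking $C=A$ in (S). The contributing rules are therefore exactly those fired by $B$, and

(4) $B\subseteq A$ is closed iff $K_A(B)\subseteq B$.

Enlarging $I$ leaves fewer sets $C$ in (S), so $K_A$ is monotone. The Knaster–Tarski theorem [6] states that a monotone operator on the subsets of a set has a least fixpoint, and that this fixpoint is contained in every set that contains its own image. Let $L$ be the least fixpoint of $K_A$.

If $L=A$, then by (4) $A$ is closed and every closed set contains $A$, so $A$ is stable. Conversely, if $A$ is stable, then by (4) $L\subseteq A$ and $L$ is closed, so $L=A$. Thus $A$ is stable iff it is an $\mathcal{S}log$ answer set. $\Box$

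## References

[1] M. Gelfond, Y. Zhang, Vicious circle principle and logic programs with aggregates, arXiv:1808.07050 (2018). Long version of Theory and Practice of Logic Programming 14 (2014) 587–601.

[2] M. Gelfond, V. Lifschitz, Classical negation in logic programs and disjunctive databases, New Generation Computing 9 (1991).

[3] W. Faber, G. Pfeifer, N. Leone, Semantics and complexity of recursive aggregates in answer set programming, Artificial Intelligence 175 (2011) 278–298.

[4] T. C. Son, E. Pontelli, A constructive semantic characterization of aggregates in answer set programming, Theory and Practice of Logic Programming 7 (2007) 355–375.

[5] M. Gelfond, Y. Zhang, Vicious circle principle and formation of sets in ASP based languages, arXiv:1608.08262 (2016).

[6] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, Pacific Journal of Mathematics 5 (1955) 285–309.

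[7] M. Alviano, W. Faber, Stable model semantics of abstract dialectical frameworks revisited: a logic programming perspective, IJCAI 2015, 2684–2690.

[8] L. Liu, E. Pontelli, T. C. Son, M. Truszczyński, Logic programs with abstract constraint atoms: the role of computations, Artificial Intelligence 174 (2010) 295–315.

[9] L. Vanbesien, M. Bruynooghe, M. Denecker, Analyzing semantics of aggregate answer set programming using approximation fixpoint theory, arXiv:2104.14789 (2021).

[10] N. Pelov, Semantics of logic programs with aggregates, Ph.D. thesis, Katholieke Universiteit Leuven, 2004.

[11] A. Harrison, V. Lifschitz, Relating two dialects of answer set programming, arXiv:1907.12139 (2019).

[12] P. Cabalar, J. Fandinno, T. Schaub, S. Schellhorn, Gelfond–Zhang aggregates as propositional formulas, Artificial Intelligence 274 (2019).

[13] P. Cabalar, J. Fandinno, T. Schaub, P. Wanko, A uniform treatment of aggregates and constraints in hybrid ASP, arXiv:2003.04176 (2020).

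[14] M. Gelfond, Y. Zhang, Vicious circle principle, aggregates, and formation of sets in ASP based languages, Artificial Intelligence 275 (2019).

[15] V. Lifschitz, H. Turner, Splitting a logic program, ICLP 1994, 23–38.

[16] D. B. Kemp, P. J. Stuckey, Semantics of logic programs with aggregates, ISLP 1991, 387–401.
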